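\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\coll}{\mathsf{coll}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\home}{\mathrm{home}}

\title{The Length of Proofs in $k$-Equivalence Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An equality that follows from $n$ equalities between constants can be proved with at most $n-1$ uses of transitivity. We show that no linear bound holds for the corresponding laws of lines and circles. Consider $n$ hypotheses about a $k$-equivalence relation on distinct terms, and count the uses of $k$-transitivity needed to derive one entailed atom, allowing subproofs to be shared. For all $k\ge2$ and $n\ge3k^2$, the worst case is $\Theta(k^2n\,\alpha_k(n))$, where $\alpha_k$ is an inverse Ackermann function and the constants are absolute. For collinearity ($k=2$) the worst case is $2n\,\alpha(n)+O(n)$.
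\end{abstract}

\section{Introduction}

A synthetic geometry prover that reports three points to be collinear may be asked to justify the claim from the axioms. Selsam and Han~\cite{selsam2021} observed that the basic laws of equality, collinearity and cocyclicity are the cases $k=1,2,3$ of one notion, the \emph{$k$-equivalence relation}. Their decision procedure works with whole lines and circles. Given $n$ hypotheses, it certifies a query by at most $n-1$ merges, each of which may involve arbitrarily large sets. The laws themselves relate only $k+1$ points at a time, and saturating with them can produce $\binom{n+k}{k+1}$ atoms. How long must a proof from the original laws be?

Let $L_k(n)$ be the worst-case number of uses of $k$-transitivity in a shortest proof of one atom from at most $n$ hypotheses. Terms are assumed distinct, arguments may be permuted for free, and a shared subproof is counted once. For equality, $L_1(n)=n-1$. For all $k\ge2$ and all $n$ we prove
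\[
 \tfrac12(k^2-1)\,n\,(\alpha_k(n)-8)\;\le\;L_k(n)\;\le\;k(k-1)\,n\,\alpha_k(n)+O(k^2n).
\]
Hence the exponential dependence on $k$ can be avoided without leaving the original laws. On the other hand, the inverse Ackermann function, which for equality appears only in the running time of union-find, is for $k\ge2$ a property of the proofs themselves. For lines we close the gap and obtain $L_2(n)=2n\,\alpha(n)+O(n)$. For $k\ge3$ the two leading constants differ by the factor $2k/(k+1)$, and we do not determine the exact one.

\section{Derivations}

We write $X+y$ for $X\cup\{y\}$ and $X-y$ for $X\setminus\{y\}$. Logarithms are binary, and asymptotic notation hides only absolute constants unless $k$ is said to be fixed.

\begin{definition}[$k$-equivalence relation~\cite{selsam2021}]
A relation $R$ of arity $k+1$ is a \emph{$k$-equivalence relation} if it obeys these laws:
\begin{center}
\begin{tabular}{|l|l|}
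\hline
Sub-reflexivity & $R$ holds of every tuple with a repeated entry\\ \hline
Perm-invariance & $R$ is preserved by permuting its arguments\\ \hline
$k$-transitivity & $R(\vec x,y)\wedge R(\vec x,z)\implies R(x_2,\dots,x_k,y,z)$ for distinct $x_1,\dots,x_k$\\ \hline
\end{tabular}
\end{center}
\end{definition}

Suppose that all terms are known to be distinct. An instance of $k$-transitivity in which $x_1,\dots,x_k,y,z$ are not all different concludes either a tuple with a repeated entry or a permutation of a premise. We can therefore discard such instances and regard an \emph{atom} as a set of $k+1$ terms.

\begin{definition}[Derivation]
Let $K$ be a set of $k$ terms, let $a\in K$, and let $y\ne z$ be terms outside $K$. The inference
\[
 \frac{K+y\qquad K+z}{K-a+y+z}
\]
is a \emph{step}, with \emph{shared} terms $K$ and \emph{dropped} term $a$. A \emph{derivation} from a set $H$ of atoms is a sequence of steps whose premises are in $H$ or are earlier conclusions. We let $L_k(n)$ be the least $L$ such that, whenever $|H|\le n$, every atom derivable from $H$ has a derivation with at most $L$ steps.
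\end{definition}

The laws are Horn clauses, so an atom is derivable exactly when it is entailed. Charging for permutations would change the count by at most a constant factor. Note that $\{y,z\}$ is the only pair of terms in the conclusion of a step that lies in neither premise.

\begin{definition}[Inverse Ackermann function]
Let $A_0(x)=x+1$ and $A_{j+1}(x)=A_j^{(x+1)}(x)$, where the superscript denotes iteration. Put $\alpha_k(n)=\min\{j\ge0:A_j(k)\ge n\}$.
\end{definition}

The function $\alpha=\alpha_1$ is the usual one~\cite{cormen2009}, and $\alpha_k(n)=\alpha(n)+O(1)$ for fixed $k$. For $x\ge1$, the value $A_j(x)$ increases with both arguments, exceeds $x+j$, and is at least $x^2$ when $j\ge2$. From now on $k\ge2$.

\section{Basic Properties}

A run of the procedure of~\cite{selsam2021} can be recorded as a tree.

\begin{definition}[Merge tree]
A \emph{merge tree} is a binary tree in which each node $\nu$ carries a set $S_\nu$ of terms. The leaves carry different hypotheses. An internal node carries the union of the sets of its two children, and these sets must share at least $k$ terms. We fix $k$ such terms and call them the \emph{anchor} $E_\nu$. The \emph{weight} of a node is the number of leaves in its subtree.
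\end{definition}

By induction, a node of weight $w$ carries at most $k+w$ terms.

\begin{lemma}\label{lem:merge}
Every derivable atom is contained in the root set of a merge tree.
\end{lemma}

\begin{proof}
Begin with one leaf per hypothesis, and join two trees whenever their root sets share $k$ terms. When this stops, two atoms that lie in root sets and share $k$ terms must lie in the same root set. So the atoms contained in root sets are closed under steps.
\end{proof}

To describe a large set by few atoms, we relate its terms to $k$ reference terms.

\begin{definition}[Frames and links]
A \emph{frame} is a set of $k$ terms. A term $x$ is \emph{attached} to a frame $F$ if $x\in F$ or the atom $F+x$ is available, that is, assumed or already derived. A \emph{link} between frames $F$ and $F'$ is a sequence of frames $F=F_0,\dots,F_m=F'$ with $m\le k$ such that each $F_{j-1}\cup F_j$ is an available atom.
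\end{definition}

\begin{example}
The atoms $\coll(a,b,c)$ and $\coll(b,c,d)$ link $\{a,b\}$ to $\{c,d\}$. From $\coll(a,b,x)$ we derive $\coll(b,c,x)$ and then $\coll(c,d,x)$, which moves $x$ from one frame to the other in two steps.
\end{example}

\begin{lemma}\label{lem:frames}
\begin{enumerate}
\item[(a)] If $F$ is linked to $F'$, a term attached to $F$ can be attached to $F'$ in at most $k$ steps.
\item[(b)] If every term of $F'$ is attached to $F$, then $F$ can be linked to $F'$ in at most $\binom k2$ steps.
\item[(c)] Links from $F$ to $F'$ and from $F'$ to $F''$ can be \emph{composed} into a link from $F$ to $F''$ in at most $3k^2$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $x$ is attached to $F_{j-1}$. If $x\in F_{j-1}\cup F_j$, it is already attached to $F_j$. Otherwise one step derives $F_j+x$ from $F_{j-1}+x$ and $F_{j-1}\cup F_j$.

(b) Choose $a\in F\setminus F'$ and $b\in F'\setminus F$, and let $F_1=F-a+b$. The atom $F\cup F_1=F+b$ is available. Attach the at most $k-1$ terms of $F'\setminus F_1$ to $F_1$, at one step each, and repeat from $F_1$.

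(c) Move the terms of $F''$ back along both links and apply (b).
\end{proof}

\begin{lemma}\label{lem:small}
For a node $\nu$ of weight $w$, all terms of $S_\nu$ can be attached to one frame in at most $3k^2w+2kw\log w$ steps.
\end{lemma}

\begin{proof}
At a leaf, any $k$ of the terms form such a frame. At an internal node, treat both children recursively and link their frames to the anchor. Then move the terms of the lighter child, of weight $w'$, along these two links to the frame of the heavier child. This takes at most $k^2+2k(k+w')$ steps. Each leaf is on the lighter side at most $\log w$ times.
\end{proof}

Once all terms of an atom $Q$ are attached to a frame, $O(k^2)$ further steps derive $Q$: link the frame to $k$ terms of $Q$ and move the remaining term. In particular, the converse of Lemma~\ref{lem:merge} holds.

\section{Producing Short Derivations}\label{sec:upper}

Fix a merge tree of weight at most $n$ whose root set contains the query $Q$. In this section $\alpha$ abbreviates $\alpha_k(n)$. We leave terms attached to old frames until they are needed, and then move them along at most $\alpha+1$ links. Doing this for all $k$ terms of every anchor would cost about $k^2n\alpha$ steps. To obtain $k(k-1)n\alpha$, we postpone merging a small set until one of its terms is needed, at which point that term is cheap to move.

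\subsection{Procedure}

Let $M=2k(\alpha+1)^2$, and call a node \emph{large} if its weight is at least $M$. Assume for now that the root is large. A large node is a \emph{seed} if it has no large child and a \emph{fork} if it has two. If it has exactly one, its other child is a \emph{packet}. Seeds and packets are called \emph{pieces}. The pieces have weight less than $2M$, and their subtrees partition the leaves. There are at most $n/M$ seeds, and one fork fewer than there are seeds. Lemma~\ref{lem:small} gives each piece $\pi$ a frame $F_\pi$.

We assign a \emph{rank} to each large node. A seed has rank $k$. Any other large node takes the greatest rank of a large child, plus one if two large children have that rank. A \emph{run} is a maximal path of large nodes of equal rank, and $[\nu]$ denotes the run through $\nu$. The runs form a tree in which ranks strictly increase toward the root.

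A node of rank $k+r$ has at least $2^r$ seeds in its subtree, so at most $2^{-r}n/M$ runs have that rank. In particular, all ranks are at most $k+\log(n/M)<n\le A_\alpha(k)$.

The lowest node of a run $\Gamma$ is a seed $\pi$ or a fork $\nu$. We let $F_\Gamma$ be $F_\pi$ or $E_\nu$, respectively. A \emph{parent link} joins the frames of a run and its parent.

For a run $\Gamma$ of rank $\rho$, let $g_j(\Gamma)$ be its lowest ancestor of rank at least $A_j(\rho)$, if there is one. A \emph{shortcut} of level $j$ from $\Gamma$ is a link from $F_\Gamma$ to the frame of $g_j^{(t)}(\Gamma)$, where $0\le j<\alpha$ and $1\le t\le\rho$. Shortcuts are built from parent links when they are first needed.

Figure~\ref{fig:derive} gives the procedure. The call \textsc{Fetch}$(x,\nu,\Gamma)$ takes a large node $\nu$ and a term $x\in S_\nu$, and attaches $x$ to $F_\Gamma$. The \emph{home} of a piece is a run whose frame is linked to the frame of the piece. Initially the home of a seed is its own run, and packets have no home.

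\begin{figure}[t]
\small
\begin{algorithmic}[1]
\Procedure{Derive}{$Q$}
\State apply Lemma~\ref{lem:small} to every piece
\For{each fork $\nu$, descendants first}
  \For{each child $\mu$ of $\nu$}
    \State call \textsc{Fetch}$(e,\mu,[\mu])$ for each $e\in E_\nu$, and link $F_{[\mu]}$ to $E_\nu$
  \EndFor
  \State make the parent link of each run that ends at a child of $\nu$, composing at $E_\nu$ if necessary
\EndFor
\State call \textsc{Fetch}$(x,\mathit{root},[\mathit{root}])$ for each $x\in Q$, and derive $Q$
\EndProcedure
\Procedure{Fetch}{$x,\nu,\Gamma$}
\State $\pi\gets$ a piece in the subtree of $\nu$ with $x\in S_\pi$
\If{$\pi$ has no home}
  \State $\nu'\gets$ the parent of $\pi$; \ $\nu''\gets$ the large child of $\nu'$
  \State call \textsc{Fetch}$(e,\nu'',\Gamma)$ for each $e\in E_{\nu'}$ \label{l:rec}
  \State link $F_\pi$ and $F_\Gamma$ to $E_{\nu'}$, and compose the two links
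  \State $\home(\pi)\gets\Gamma$; \ move $x$ from $F_\pi$ to $F_\Gamma$
\Else
  \State move $x$ from $F_\pi$ to $F_{\home(\pi)}$, and then along shortcuts to $F_\Gamma$ \label{l:travel}
\EndIf
\EndProcedure
\end{algorithmic}
\caption{Turning a merge tree into a derivation.}
\label{fig:derive}
\end{figure}

The recursion in L\ref{l:rec} descends the merge tree and cannot return to $\pi$. To justify L\ref{l:travel}, let \textsc{Fetch}$(\cdot,\mu,[\mu])$ be the current outermost call. Because descendants are processed first, $\home(\pi)$ is the run of a node on the path from $\pi$ to $\mu$. All forks in the subtree of $\mu$ have been processed, so all parent links from $\home(\pi)$ up to $\Gamma=[\mu]$ exist.

\subsection{Asymptotics}

\begin{lemma}\label{lem:route}
Let $\Gamma$ have rank $\rho$, and let $\Gamma'$ be $\Gamma$ or an ancestor of it, with rank less than $A_j(\rho)$, where $j\le\alpha$. Then $\Gamma'$ is reached from $\Gamma$ by at most $j$ shortcuts, all of level less than $j$. In particular, L\ref{l:travel} takes at most $k(\alpha+1)$ steps, apart from building shortcuts.
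\end{lemma}

\begin{proof}
If $j=0$, then $\Gamma'=\Gamma$. Otherwise take the largest $t\ge0$ such that $\Gamma''=g_{j-1}^{(t)}(\Gamma)$ exists and is not above $\Gamma'$. The rank of $\Gamma''$ is at least $A_{j-1}^{(t)}(\rho)$, so $t\le\rho$ and at most one shortcut leads to $\Gamma''$. By maximality of $t$, the induction hypothesis for $j-1$ applies to $\Gamma''$ and $\Gamma'$. The last claim follows because all ranks are less than $A_\alpha(k)$.
\end{proof}

\begin{lemma}\label{lem:build}
All shortcuts can be built with at most $n$ compositions in total, and each depends only on the parent links between its ends.
\end{lemma}

\begin{proof}
We use induction on the level $j$ and then on $t$. By Lemma~\ref{lem:route}, at most $j$ shortcuts of lower level and one parent link lead from $\Gamma$ to $g_j(\Gamma)$, so the case $t=1$ needs at most $j$ compositions. Each larger $t$ needs one composition, with the shortcut from $g_j^{(t-1)}(\Gamma)$ to $g_j^{(t)}(\Gamma)$. A run of rank $\rho$ thus accounts for at most $\alpha(\alpha+\rho)$ compositions, and
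\[
 \frac nM\sum_{r\ge0}2^{-r}\alpha(\alpha+k+r)=\frac{2n}M\,\alpha(\alpha+k+1)\le n.
\]
\end{proof}

\begin{lemma}\label{lem:calls}
If there are $P$ packets, L\ref{l:travel} is executed at most $2kn/M+(k-1)P$ times.
\end{lemma}

\begin{proof}
There are $2k$ outermost calls per fork and $k+1$ for the query, hence at most $2kn/M$. If $P'$ packets receive a home, there are $kP'$ further calls. Exactly $P'$ of all the calls take the first branch.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
For all $k\ge2$ and $n\ge1$, we have $L_k(n)\le k(k-1)\,n\,\alpha_k(n)+O(k^2n)$.
\end{theorem}

\begin{proof}
Since $4\log x\le x/2+O(1)$, we have
\begin{equation}\label{eq:logM}
 2k\log(2M)=2k\log(4k)+4k\log(\alpha+1)\le\tfrac12k(k-1)(\alpha+1)+O(k^2).
\end{equation}
If the root is not large, the theorem follows from Lemma~\ref{lem:small} and~\eqref{eq:logM}.

Otherwise, let $n_1$ be the total weight of the pieces of weight at least two. Treating the pieces costs at most $3k^2n+2kn_1\log(2M)$ steps. There are at most $n-n_1/2$ packets, so by Lemmas~\ref{lem:route} and~\ref{lem:calls} the cost of L\ref{l:travel} is at most
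\[
 kn+k(k-1)(\alpha+1)(n-n_1/2).
\]
By~\eqref{eq:logM}, these two costs add up to at most $k(k-1)n\alpha+O(k^2n)$. All remaining work takes $O(k^2)$ steps per fork, packet or composition, and Lemma~\ref{lem:build} bounds the number of compositions spent on shortcuts.
\end{proof}

\section{Hypotheses That Require Long Derivations}\label{sec:lower}

We spread the terms over a tree and arrange that no atom can leave a subtree until certain terms from distant leaves of that subtree have appeared together. Each such meeting requires steps on about $\alpha_k(n)$ different scales, and we show that few of these steps can be shared.

All trees in this section are \emph{full $k$-ary}: each internal node has $k$ children. We write $T_w$ for the subtree rooted at $w$, and $\hgt(w)$ for its height. Two nodes are \emph{comparable} if one lies in the subtree of the other.

\subsection{Requests}

\begin{definition}[Spans and requests]
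A \emph{span} is a triple $(p,q,u)$ of nodes, each strictly below the next. Its \emph{box} is $(\hgt(p),\hgt(q)]\times(\hgt(q),\hgt(u)]$. An indexed family of spans is \emph{independent} if any two members with comparable first nodes have disjoint boxes.

An \emph{$i$-request} is a sequence $(v_0,\dots,v_i,u)$ of nodes, each strictly below the next, that starts at a leaf. Its \emph{target} is $u$, and its spans are $(v_{j-1},v_j,u)$ for $1\le j\le i$.
\end{definition}

The next construction uses the double recursion of Tarjan~\cite{tarjan1979}. Define $N(0,s)=N(i,0)=k$ and, for $i,s\ge1$,
\[
 N(i,s)=m\cdot N(i-1,m),\qquad\text{where } m=N(i,s-1).
\]

\begin{lemma}\label{lem:requests}
The complete $k$-ary tree with $N(i,s)$ leaves carries an indexed family of $i$-requests, with $s$ starting at each leaf, such that:
\begin{enumerate}
\item[(a)] the family of all their spans is independent;
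\item[(b)] the requests with a given target are equally divided among the subtrees of its children;
\item[(c)] if $i\ge1$, requests with the same target start at different leaves.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=0$, give each leaf $s$ requests with the root as target. For $s=0$ there are no requests.

Otherwise let $m=N(i,s-1)$. Take the instance for $(i-1,m)$ as the \emph{top}, and replace each of its leaves $r$ by a \emph{bottom} copy of the instance for $(i,s-1)$, whose height we call $g$. Match the $m$ top requests starting at $r$ with the $m$ leaves of that copy, and prefix each request with its leaf. Every leaf now has $s$ requests, and (b) and (c) are immediate.

The bottom spans have boxes in $(0,g]^2$, and the old top spans have boxes in $(g,\infty)^2$. Each of these two families is independent by induction. The new spans have boxes in $(0,g]\times(g,\infty)$, and their first nodes are different leaves. This proves (a).
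\end{proof}

\begin{lemma}\label{lem:size}
If $i\ge1$ and $s=2k^2i$, then $2is\,N(i,s)\le A_{i+4}(k)$.
\end{lemma}

\begin{proof}
We first show by induction on $i\ge0$ that $sN(i,s)\le A_{i+2}(s)$ for every $s\ge k$. For $i=0$ the left side is at most $s^2$. For $i\ge1$, the induction hypothesis gives $N(i,t)\le A_{i+1}(N(i,t-1))$ for all $t\ge1$. So both $s$ and $N(i,s)$ are at most $y=A_{i+1}^{(s)}(s)$, and $y^2\le A_{i+1}(y)=A_{i+2}(s)$.

Now let $s=2k^2i$ and $f=A_{i+2}$. Then $s\le f(k)^4\le f^{(3)}(k)$, so
\[
 2is\,N(i,s)\le f(s)^2\le f^{(5)}(k)\le A_{i+3}^{(3)}(k)\le A_{i+4}(k).
\]
\end{proof}

\subsection{The hypotheses}\label{sec:hyps}

Take any full $k$-ary tree with at least one internal node. Each leaf $v$ has $k$ terms of its own, which form its \emph{port} $P_v$. A \emph{test} at an internal node $w$ is a set of $k$ leaf terms, one from the subtree of each child of $w$. Suppose that each internal node is given a nonempty set of tests.

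Let $w$ have $t$ tests, and put $m=\lceil t/(k-1)\rceil$. The terms of $w$ are a set $D_w$ of $k-1$ terms, the \emph{chain terms} $c_0,\dots,c_m$, and a \emph{receipt} $r_\tau$ for each test $\tau$. All of them are new. The port of $w$ is $P_w=D_w+c_m$. Divide the receipts into groups $B_1,\dots,B_m$ of size $k-1$, completing the last group with terms of $D_w$ if necessary. The hypotheses of $w$ are as follows.

\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Kind} & \textbf{Atom} & \textbf{Range} & \textbf{Head}\\ \hline
block & $D_w+c_0+x$ & $x$ in the port of a child of $w$ & none\\ \hline
test & $\tau+r_\tau$ & $\tau$ a test at $w$ & $r_\tau$\\ \hline
chain & $B_j+c_{j-1}+c_j$ & $1\le j\le m$ & $c_j$\\ \hline
\end{tabular}
\end{center}

The $k$ terms of a test or chain hypothesis other than its head form its \emph{body}. Let $V_w$ be the set of terms of the nodes in $T_w$, and let $U_w=V_w\setminus P_w$. The query $Q$ is the atom $D_w+c_0+c_m$ of the root.

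The query is derivable. The $k^2$ block hypotheses of $w$ merge into a set containing the ports of the children. By induction, this set absorbs $V_{w'}$ for each child $w'$. It then absorbs the test hypotheses, and finally the chain hypotheses in order.

Fix a shortest derivation of $Q$. Its \emph{log} is the following list of atoms. The block hypotheses come first, followed by the conclusions in order. Each other hypothesis that is used is inserted just before the conclusion of the first step that uses it, and the other premise of that step is called its \emph{witness}.

Two test or chain hypotheses share at most $k-1$ terms. A witness is therefore a block hypothesis or a conclusion, and it precedes its hypothesis in the log. Also, the first logged atom containing a given term is always a hypothesis. An internal node is \emph{finished} once its last chain hypothesis is logged.

\begin{lemma}\label{lem:order}
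\begin{enumerate}
\item[(a)] The witness of a hypothesis contains its body and not its head.
\item[(b)] While an internal node $w$ is unfinished, every logged atom that meets $U_w$ is contained in $U_w\cup D_w$.
\item[(c)] Every internal node is eventually finished, and by then all its hypotheses are logged. A test hypothesis of $u$ is logged only after all internal nodes below $u$ are finished.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) together by induction along the log. The block hypotheses satisfy (b). Suppose that a conclusion meets $U_w$, where $w$ is unfinished. Then one premise meets $U_w$ and lies in $U_w\cup D_w$. Since $|D_w|<k$, some shared term is in $U_w$. So the other premise lies in $U_w\cup D_w$ as well, and so does the conclusion.

Now let $G$ be a test or chain hypothesis of $u$, with witness $W$. As $|G\cap W|=k$, for (a) it suffices to show that $W$ omits the head. If $G$ is the last chain hypothesis, it contains $c_{m-1}$ and a receipt. Both are in $U_u$, so $W$ meets $U_u$, and (b) excludes $c_m$ from $W$. In every other case the head occurs in just one other hypothesis, as part of its body. By (a), that hypothesis cannot introduce it to the log, so the head is new.

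Next we check (b) for $G$. If $u\in T_w$, then $G\subseteq U_w\cup D_w$ unless $G$ finishes $w$. If $u\notin T_w$ and $G$ meets $U_w$, then $G$ is a test hypothesis and $u$ is above $w$. The body of $G$ then contains a term of $U_w$ and a term outside $V_w$. So does $W$, and hence $w$ is already finished.

The last argument also proves the second claim of (c). We saw that receipts and the terms $c_1,\dots,c_{m-1}$ enter the log as heads. By (a), each chain hypothesis therefore follows the previous one and the tests whose receipts it contains. So a finished node has all its hypotheses logged. The root is finished because its term $c_m$ lies in $Q$ and in only one hypothesis. The root has a test, so all other internal nodes are finished too.
\end{proof}

\subsection{Saturating a span}

We give each term a \emph{location} in the tree. A term other than a receipt is located at its own node. If the witness of $\tau+r_\tau$ is $\tau+z$, we locate $r_\tau$ wherever $z$ is located. This is well defined because $z$ enters the log before $r_\tau$. By Lemma~\ref{lem:order}(b), $z\in V_u$ when $\tau$ is a test at $u$. It follows inductively that all terms of $V_w$ are located in $T_w$, for every $w$.

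Let $h(x,y)$ be the height of the lowest common ancestor of the locations of $x$ and $y$. Then
\begin{equation}\label{eq:ultra}
 h(x,z)\le\max\{h(x,y),h(y,z)\}.
\end{equation}

Fix a span $\sigma=(p,q,u)$. A term is \emph{inner} if it is located in $T_p$, \emph{middle} if it is located in $T_q\setminus T_p$, and \emph{outer} if it is located in $T_u\setminus T_q$. For an outer term $z$, the value $h(x,z)$ is the same for all inner and middle $x$, and we denote it by $h_\sigma(z)$. Two outer terms $z,z'$ are \emph{close} if $h(z,z')<h_\sigma(z)$. By~\eqref{eq:ultra}, close terms have the same $h_\sigma$, and closeness is symmetric and transitive. A term located at a node above $q$ is close to nothing.

Let $\Lambda_u$ be the part of the log before $u$ is finished.

\begin{lemma}\label{lem:deadline}
If an atom of $\Lambda_u$ has an inner term, then each of its terms is inner, middle or outer.
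\end{lemma}

\begin{proof}
An inner term is either in $U_u$ or a receipt of a node above $u$. By Lemma~\ref{lem:order}(c), no such receipt occurs in $\Lambda_u$. So the atom meets $U_u$, and it lies in $V_u$ by Lemma~\ref{lem:order}(b).
\end{proof}

\begin{definition}[Saturation]
An outer term becomes a \emph{neighbor} of $\sigma$ when it first occurs in an atom of $\Lambda_u$ together with an inner term. The span becomes \emph{saturated} as soon as one of the following holds:
\begin{enumerate}
\item[(S1)] some atom of $\Lambda_u$ consists of one inner term and $k$ outer terms;
\item[(S2)] $\sigma$ has at least $k$ neighbors, and some two of them are not close.
\end{enumerate}
\end{definition}

In both cases a saturated span has at least $k$ neighbors.

\begin{lemma}\label{lem:receipt}
Let $w$ be above $q$, and let a receipt $r_\tau$ of $w$ be inner. If the witness of the chain hypothesis containing $r_\tau$ is in $\Lambda_u$, then $\sigma$ is saturated once that witness is logged.
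\end{lemma}

\begin{proof}
The earlier atom $\tau+r_\tau$ supplies $k-1$ neighbors, namely the terms of $\tau$ from the child subtrees of $w$ that do not contain $q$. The witness contains $r_\tau$ and a chain term of $w$. This chain term is a further neighbor and is close to nothing, so (S2) holds.
\end{proof}

\begin{lemma}\label{lem:saturate}
Let $(v_0,\dots,v_i,u)$ be a request, and suppose that some test $\tau$ at $u$ contains a term of $v_0$. Then at least $i-1$ spans of the request become saturated.
\end{lemma}

\begin{proof}
The witness $\tau+z$ is in $\Lambda_u$. For each span of the request, $\tau$ has one inner and $k-1$ outer terms. The term $z$ is middle for at most one of these spans. Where $z$ is outer, (S1) holds. Where $z$ is inner, $r_\tau$ is inner too, and Lemma~\ref{lem:receipt} applies with $w=u$.
\end{proof}

Test and chain hypotheses may contain widely separated terms, so we must check that they do not do the work of the derivation.

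\begin{lemma}\label{lem:nohelp}
A hypothesis logged in $\Lambda_u$ while $\sigma$ is unsaturated neither adds a neighbor to $\sigma$ nor saturates it.
\end{lemma}

\begin{proof}
Only a hypothesis $G$ with both an inner and an outer term matters. Its node $w$ must be above $q$, since $G$ is located in $T_w$.

The terms of a block hypothesis are located at $w$ and its children, so none is inner. If $G$ is a chain hypothesis, its inner term is a receipt, and $\sigma$ is already saturated by Lemma~\ref{lem:receipt}.

Finally let $G=\tau+r_\tau$. Its witness $\tau+z$ has the same locations. So $G$ satisfies (S1) only if the witness does, and the only possible new neighbor is $r_\tau$. If $r_\tau$ is outer, then $\tau$ has one inner and $k-1$ outer terms, and the witness has already satisfied (S1).
\end{proof}

\subsection{Counting steps}

Fix an independent family of spans, of which $S$ become saturated. A step with premises $K+y$ and $K+z$ has two \emph{orientations}, $(y,z)$ and $(z,y)$. The orientation $(y,z)$ \emph{crosses} $\sigma$ if $y$ is inner, $z$ is outer, and $K$ contains a middle term but no inner term. In that case $y$ is located in the subtree of the first node of $\sigma$, and the point
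\begin{equation}\label{eq:point}
 \Bigl(\,\min_{b\in K}h(y,b),\ h(y,z)\Bigr)
\end{equation}
lies in the box of $\sigma$. By independence, \emph{each orientation of a step crosses at most one span of the family}. It crosses none unless the first coordinate of~\eqref{eq:point} is smaller than the second.

\begin{lemma}\label{lem:birth}
Suppose that an unsaturated span $\sigma$ gains a neighbor $z$. This happens at the conclusion of a step with an orientation $(y,z)$ that crosses $\sigma$. No other neighbor is gained at this step, and each shared term is middle or is an earlier neighbor.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:nohelp}, the neighbor is gained at a conclusion. Only one pair in the conclusion lies in neither premise, so this pair consists of $z$ and an inner term $y$, and no other neighbor is gained. The premise $K+z$ has no inner term, because $z$ is new. By Lemma~\ref{lem:deadline} applied to $K+y$, the terms of $K$ are middle or outer, and the outer ones are earlier neighbors. They are not all outer, since (S1) did not hold.
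\end{proof}

\begin{lemma}\label{lem:count}
The derivation has at least $(k+1)S/2$ steps.
\end{lemma}

\begin{proof}
A saturated span gains its first $k$ neighbors while it is unsaturated. By Lemma~\ref{lem:birth}, it is crossed by $k$ different oriented steps. At the step that supplies the first neighbor, all of $K$ is middle, so $h(z,b)=h(z,y)$ for every $b\in K$. The reverse orientation of that step therefore crosses no span. Assigning it to the span as well gives disjoint sets of $k+1$ oriented steps to the saturated spans.
\end{proof}

The factor $1/2$ allows for steps that serve different spans in their two orientations. For lines, every such saving has to be repaid.

\begin{lemma}\label{lem:lines}
If $k=2$, the derivation has at least $2S$ steps.
\end{lemma}

\begin{proof}
Write the shared terms of a step as $K=\{a,b\}$, where $a$ is dropped. A span \emph{owns} the step if some orientation $(y,z)$ crosses it and $h(a,z)\ge h(y,z)$. The inequality holds automatically when $a$ is middle.

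A step has at most one owner in the family. Indeed, two owners would use opposite orientations, so $h(a,y)$ and $h(a,z)$ would both be at least $h(y,z)$. Then $b$ would be the middle term for both owners. This gives $h(y,b)<h(y,z)$ and $h(z,b)<h(y,z)$, contrary to~\eqref{eq:ultra}.

Each saturated span owns the step that supplies its first neighbor. Call it \emph{poor} if it owns no other step. It suffices to assign distinct unowned steps to the poor spans.

Let $\sigma=(p,q,u)$ be poor, and let $Z$ be the atom at which it becomes saturated. Consider a neighbor $z$, other than the first, that is gained no later than $Z$. The step that supplies $z$ crosses $\sigma$ but is not owned by it. So its dropped term $a$ is an earlier neighbor close to $z$, and $b$ is middle. This has two consequences.
\begin{enumerate}
\item All neighbors up to $Z$ are pairwise close. Saturation therefore occurs by (S1), and $Z=\{x,o,o'\}$ with $x$ inner and $o,o'$ close.
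\item Some atom $Y$ before $Z$ consists of a middle term and two outer terms whose $h_\sigma$ equals $h_\sigma(o)$. Indeed, we can take the premise $\{b,a,z\}$ of the step that supplies the second neighbor.
\end{enumerate}

By Lemma~\ref{lem:nohelp}, $Z$ is a conclusion. We assign its step to $\sigma$. Let $d$ be the dropped term. One premise consists of $x$, $d$ and one of $o,o'$. Since $\sigma$ was unsaturated, $d$ is inner or middle.

Suppose that $x$ is not shared. Then the other premise is $\{d,o,o'\}$, which forces $d$ to be middle. So $\sigma$ owns the step. This is not the step that supplies the first neighbor, because it has a shared outer term, and so we contradict the assumption that $\sigma$ is poor.

Thus the premises are $\{x,d,o\}$ and $\{x,d,o'\}$. For either orientation, the point~\eqref{eq:point} is $(h_\sigma(o),h(o,o'))$. Its first coordinate is the larger, so the step has no owner.

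Finally, suppose that the same step is assigned to another poor span $\sigma'=(p',q',u')$. The shared term $x$ that is kept is inner for both spans, and $h(x,o)$ lies in the second interval of both boxes. By independence, their first intervals are disjoint. By symmetry we may assume $\hgt(q)\le\hgt(p')$, so that $T_q\subseteq T_{p'}$. The middle term of $Y$ is then inner for $\sigma'$. Each of the other two terms $z$ of $Y$ has $h(x,z)=h(x,o)$, and is therefore outer for $\sigma'$. Since $Y$ precedes $Z$, the span $\sigma'$ was saturated before $Z$, a contradiction.
\end{proof}

\subsection{Asymptotics}

\begin{theorem}[Lower Bound]\label{thm:lower}
For all $k\ge2$ and $n\ge1$,
\[
 L_k(n)\ge\tfrac12(k^2-1)\,n\,(\alpha_k(n)-8),\qquad\text{and}\qquad L_2(n)\ge2n\,(\alpha_2(n)-8).
\]
\end{theorem}

\begin{proof}
Put $i=\alpha_k(n)-5$. We may assume $i\ge4$. Let $s=2k^2i$ and $N_0=N(i,s)$. By Lemma~\ref{lem:size}, $2isN_0<n$.

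For any positive $J\equiv1\pmod{k-1}$, take a full $k$-ary tree with $J$ leaves and replace each leaf by a copy of the instance of Lemma~\ref{lem:requests}. The resulting tree has $N=JN_0$ leaves and $I=(N-1)/(k-1)$ internal nodes. It carries $sN$ requests, whose spans are independent.

Choose one term at each leaf. Divide the requests with target $u$ into groups of $k$, with one request from the subtree of each child. For each group, let the chosen terms of its leaves form a test at $u$. These tests are different by Lemma~\ref{lem:requests}(c). Give an arbitrary test to each internal node that has none.

There are at most $sN/k+I$ tests, so the number of hypotheses is at most
\[
 \frac k{k-1}\Bigl(\frac{sN}k+I\Bigr)+(k^2+1)I\;\le\;\frac{(s+2k^2)N}{k-1}\;=\;\Bigl(1+\frac1i\Bigr)\frac{sN}{k-1}\;=:\;n'.
\]
For $J=1$ we have $n'\le n$, and raising $J$ by $k-1$ raises $n'$ by at most $2sN_0<n/i$. So we can choose $J$ with $(1-1/i)n\le n'\le n$. By Lemma~\ref{lem:saturate}, the number of saturated spans is
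\[
 S\ge(i-1)sN\ge(k-1)\,n\,\frac{(i-1)^2}{i+1}\ge(k-1)\,n\,(i-3).
\]
Lemmas~\ref{lem:count} and~\ref{lem:lines} complete the proof.
\end{proof}

Theorem~\ref{thm:lower} has content only for enormous $n$. The factor $k^2$, however, is needed much earlier.

\begin{lemma}\label{lem:moderate}
For $k\ge2$ and $n\ge3k^2$, we have $L_k(n)=\Omega(k^2n)$.
\end{lemma}

\begin{proof}
Choose a prime $\ell$ with $k/2<\ell\le k$, and apply Section~\ref{sec:hyps} to a tree with $\lfloor n/(3k^2)\rfloor$ internal nodes. At each internal node, pick one leaf in each child subtree. Number these leaves, and the terms of each leaf, from $0$ to $k-1$. For each $0\le a,b<\ell$, form the test that takes term $(a+bj)\bmod\ell$ from leaf $j$.

Each node has at most $3k^2$ hypotheses, and its $\ell^2$ tests contain at least $\binom\ell2\ell^2=\Omega(k^4)$ different pairs of terms. Different nodes give different pairs. No such pair lies in a block or chain hypothesis, and by Lemma~\ref{lem:order} each test appears in a witness before its own hypothesis is logged. So every such pair first appears in a conclusion, and a step introduces at most one pair.
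\end{proof}

\begin{corollary}
For all $k\ge2$ and $n\ge3k^2$, we have $L_k(n)=\Theta(k^2n\,\alpha_k(n))$.
\end{corollary}

\begin{proof}
Here $\alpha_k(n)\ge1$, so Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, use Theorem~\ref{thm:lower} if $\alpha_k(n)\ge16$ and Lemma~\ref{lem:moderate} otherwise.
\end{proof}

\begin{corollary}
For collinearity, $L_2(n)=2n\,\alpha(n)+O(n)$. For cocyclicity,
\[
 4n\,\alpha(n)-O(n)\le L_3(n)\le6n\,\alpha(n)+O(n).
\]
\end{corollary}

The hard hypotheses are geometrically consistent, since they hold for distinct points on a single line or circle. The lower bounds concern proofs from the three laws alone, and make no claim about provers with further axioms.

\section{Related Work}

Selsam and Han~\cite{selsam2021} introduced $k$-equivalence relations and the set-level proofs that underlie our merge trees. They do not expand those proofs into the original laws, and we know of no earlier study of $L_k(n)$ for $k\ge2$. For $k=1$, proofs in the original laws are produced by the explain operation of Nieuwenhuis and Oliveras~\cite{nieuwenhuis2005}, which has been verified by Stevens and Ghidini~\cite{stevens2025}.

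The closest earlier result is that of Bonet and Buss~\cite{bonet1995}. They show that generating a prescribed list of edges in the transitive closure of a directed tree takes $\Theta(n\,\alpha(n))$ steps in the worst case, where $n$ is the size of the problem. Bounds of the same kind hold for disjoint sets on pointer machines~\cite{tarjan1979} and for off-line partial sums~\cite{chazelle1991}. These problems demand many answers, whereas ours has one query and symmetric laws.

Our ranks and shortcuts adapt standard techniques for union-find and tree products~\cite{alon1987,cormen2009}, and Lemma~\ref{lem:requests} adapts the recursion in~\cite{tarjan1979}. The additions here are the postponed merging, the hypotheses that force the intermediate atoms, and the counting arguments that determine the dependence on $k$ and the constant for lines.

A step is a circuit elimination in a uniform matroid of rank $k$. Mali\'c and Streinu~\cite{malic2021} study trees of eliminations in the rigidity matroid. For $k=2$, closure under steps is also a hypergraph bootstrap percolation process, whose number of parallel rounds is studied in~\cite{espuny2022}.

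\end{document}
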